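# A Short Proof of Optimality for Virtual Cluster-based Scheduling of Implicit Deadline Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract** Easwaran, Shin and Lee showed that their algorithm VC-IDT schedules an implicit deadline sporadic task system on $m$ identical processors if and only if the total utilization is at most $m$. In their setting jobs are sequential, no task has utilization above one, the periods have a greatest common divisor, and preemptions and migrations are free at any instant. Their proof combines McNaughton's theorem with a supply bound function. In this paper we prove the same theorem, under the same assumptions, using neither. A change of variable shows that the VC-IDT schedule is one uniprocessor schedule restarted at regular intervals. Each task is therefore served in the translates of a single interval, and the theorem follows in a few lines.

**Keywords** Multiprocessor scheduling · Virtual clustering · Sporadic tasks · Wrap-around rule

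## 1 Introduction

A platform of $m$ unit-capacity processors cannot sustain a task system whose total utilization exceeds $m$. For sporadic tasks with implicit deadlines this is the only obstacle, provided that no task has utilization above one and that preemptions and migrations are free and unrestricted. The virtual clustering algorithm VC-IDT [Easwaran et al., 2009] attains this bound with a fixed table. Let $\Pi$ be the greatest common divisor of the task periods. Each task receives a budget proportional to its utilization in every slot of length $\Pi$, and the budgets are packed onto the processors by the wrap-around rule of McNaughton [1959].

The usual analysis looks at one slot at a time. In that view some budgets are split between two processors. One must check that the packing fits and that the two pieces never run together, and then bound the supply to a job released in mid-slot. We instead follow each budget across the slot boundary, where its two pieces join.

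**Motivating example.** Write a task as (period, execution requirement, deadline), and let $\tau_1=(4,3,4)$, $\tau_2=(8,6,8)$ and $\tau_3=(12,6,12)$ share two processors. Then $\Pi=4$ and the budgets are $3$, $3$ and $2$. Serving the budgets one after another gives the sequence `11122233`, which we call a *pass*. Figure 1 shows that VC-IDT simply starts a new pass every four time units.

```
time               0         4         8         12
processor 0        | 1 1 1 2 | 1 1 1 2 | 1 1 1 2 |
processor 1        | 2 2 3 3 | 2 2 3 3 | 2 2 3 3 |

pass begun at -4   | 2 2 3 3 |         |         |
pass begun at  0   | 1 1 1 2 | 2 2 3 3 |         |
pass begun at  4   |         | 1 1 1 2 | 2 2 3 3 |
pass begun at  8   |         |         | 1 1 1 2 |
```

**Fig. 1** One schedule, listed by processor and by pass

A pass lasts eight units, so two processors suffice. Task $\tau_2$ appears split in the upper listing, but it is served in $[3,6)$ and the translates of this interval by multiples of four. Hence it receives six units in every window of length eight.

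**Contributions.** We turn this observation into a self-contained proof of the optimality theorem of Easwaran et al. [2009, Theorem 6], in both directions and for arbitrary real release times (Section 4). Their inter-cluster scheduling theorem and improved supply bound function, both for interfaces with a common period, then follow as a corollary (Section 5). These results are theirs, and our contribution is the shorter argument. We do not address their separate analyses of global EDF and US-EDF.

## 2 Task and resource models

This section fixes the assumptions, which are those of the original theorem, and describes the algorithm.

### 2.1 Task and platform models

**Task model.** There are $n$ tasks $\tau_i=(T_i,C_i,T_i)$ with $T_i>0$ and $0\le C_i\le T_i$. Task $\tau_i$ releases jobs at real instants $r\ge0$ that are at least $T_i$ apart. A job released at $r$ needs at most $C_i$ units of execution in its *window* $[r,r+T_i)$, and may use only one processor at a time. We write $u_i=C_i/T_i$ and $U=\sum_i u_i$. The periods have a greatest common divisor $\Pi$, as is the case whenever they are rational. VC-IDT is not defined otherwise.

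**Platform.** There are $m$ identical, unit-capacity processors, numbered $0,\dots,m-1$. A job may be preempted or migrated at any instant without cost. A task system is *schedulable* by an algorithm if all deadlines are met under every permitted pattern of releases and execution times.

### 2.2 Resource model and the VC-IDT algorithm

An *interface* $\langle\Pi,\Theta,m'\rangle$ asks for $\Theta$ units of processor time in each slot $[s\Pi,(s+1)\Pi)$, on at most $m'$ processors at once. VC-IDT places each task $\tau_i$ in its own cluster, with interface $\langle\Pi,\Pi u_i,1\rangle$.

In every slot the budgets $\Pi u_1,\dots,\Pi u_n$ are placed by *McNaughton's rule*. The rule begins on processor $0$ at the start of the slot and lays the budgets down in order, without gaps. Whenever it reaches the end of the slot, it resumes at the start of the slot on the next processor. The order of the tasks is arbitrary but fixed.

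A processor reserved for $\tau_i$ executes the oldest unfinished job of $\tau_i$, and idles if there is none.

## 3 Related work

**Optimal scheduling.** Pfair scheduling [Baruah et al., 1996] is optimal for implicit deadline periodic tasks, and was extended to sporadic tasks by Srinivasan and Anderson [2002]. Task splitting [Andersson and Bletsas, 2008] and DP-Wrap [Levin et al., 2010] also attain the bound $m$ for sporadic tasks. Slots whose length is the greatest common divisor of the periods appear already in Dertouzos and Mok [1989].

**Repeated tables.** Two earlier proofs are closest to ours, and they are the simplest that we know. Easwaran et al. [2009] apply McNaughton's theorem to periodic tasks derived from the interfaces. Separately, they obtain a supply bound function from the shape of the resulting schedule. Collette et al. [2008, Theorem 5] work in a more general model with parallel jobs. They build a table by a greedy loop with an overflow case, check its structure, and repeat it in every time unit. Both proofs use the fact that a periodic table gives equal service in all windows whose length is a given multiple of its period. We use this fact too.

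**Staggered schedules.** The idea of overlapping shifted copies of one schedule is not ours. It underlies software pipelining [Rau and Glaeser, 1981], and in Carousel-EDF [Sousa et al., 2013] the processors traverse a common cycle of reserves at different offsets. Consecutive intervals probed at points one unit apart are also the basis of systematic sampling [Madow, 1949]. We apply this view to the unmodified VC-IDT table.

## 4 Optimality of VC-IDT

In this section we rewrite the schedule in terms of passes and then prove the theorem. No earlier result is used.

### 4.1 Decomposition into passes

Take $\Pi$ as the unit of time, so that each $T_i$ is an integer and the budget of $\tau_i$ is $u_i\le1$. Laid end to end, the budgets partition $[0,U)$ into the intervals

$$I_i=[\,u_1+\dots+u_{i-1},\;u_1+\dots+u_i\,).$$

After placing $x$ units, McNaughton's rule has filled $\lfloor x\rfloor$ processors. In slot $s$ it therefore puts the point $x$ on processor $\lfloor x\rfloor$ at time $s+x-\lfloor x\rfloor$. We let $s$ range over all integers, which is harmless because no job is released before time $0$. Substituting $j=s-\lfloor x\rfloor$ gives a complete description of the table:

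$$\text{for each } j\in\mathbb Z \text{ and } x\in I_i,\quad \text{processor } \lfloor x\rfloor \text{ is reserved for } \tau_i \text{ at time } j+x. \tag{1}$$

The reservations with a given $j$ form the pass begun at time $j$.

### 4.2 Schedulability condition

**Theorem 1** (Easwaran et al. [2009, Theorem 6]) *In the model of Section 2, an implicit deadline sporadic task system is schedulable by VC-IDT on $m$ processors if and only if $U\le m$. If $U>m$, it is not schedulable by any algorithm.*

*Proof* Suppose $U\le m$. Every $x$ in (1) lies in $[0,m)$, so processor $\lfloor x\rfloor$ exists. A processor and an instant fix the integer and fractional parts of $x$, so no processor is reserved for two tasks at once.

By (1), task $\tau_i$ is served in the intervals $j+I_i$, $j\in\mathbb Z$. These are half-open, have length $u_i\le1$ and start one unit apart, so they are disjoint. Thus $\tau_i$ never holds two processors at once, and its reserved time is a set of period one with measure $u_i$ per period.

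A window $[r,r+T_i)$ spans $T_i$ periods, so it contains $T_iu_i=C_i$ units of reserved time. The windows of the jobs of $\tau_i$ are disjoint. By induction each job finds its predecessors finished, has these $C_i$ units to itself, and meets its deadline.

Now suppose $U>m$, and let $H=T_1\cdots T_n$. Let each $\tau_i$ release jobs of size $C_i$ at times $0,T_i,2T_i,\dots$. The jobs due by time $H$ need $UH$ units, whereas the platform supplies only $mH$. ∎

**Discussion.** The earlier proofs are not long, and the saving can be stated exactly. They first establish a correct packing of one slot, by McNaughton's theorem or by a greedy construction, and then analyze its repetition. Here the substitution leading to (1) removes the distinction between split and unsplit tasks. Sequential execution and sufficient supply are then both read from the single family of intervals $j+I_i$. No packing theorem, auxiliary task system or supply bound function is needed.

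The other advertised properties of VC-IDT are visible in the same intervals. The service of a task stops at most once per slot. So there are at most $n$ preemptions per slot, not counting immediate moves to another processor at a slot boundary. The algorithm is also neither Pfair nor ERfair, since both notions require a task to lag less than one quantum behind its proportional share. With unit quanta and two tasks $(6,3,6)$ released at time $0$ on one processor, the second task has received nothing at time $3$, when its share is $3/2$.

## 5 Clusters with several processors

We now restore the original time unit and recover the two intermediate results on which the original proof rests [Easwaran et al., 2009, Theorem 5 and Equation (9)].

There, an interface $\langle\Pi,\Theta,m'\rangle$ with $(m'-1)\Pi\le\Theta\le m'\Pi$ is transformed into $m'-1$ periodic tasks $(\Pi,\Pi,\Pi)$ and one periodic task $(\Pi,\Theta-(m'-1)\Pi,\Pi)$, all first released at time $0$. The supply of the interface is the processor time reserved for these tasks.

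**Corollary 1** *Let interfaces $\langle\Pi,\Theta_l,m'_l\rangle$, $l=1,\dots,p$, with a common period and with $(m'_l-1)\Pi\le\Theta_l\le m'_l\Pi$, be transformed in this way. McNaughton's rule schedules the resulting tasks on $m$ processors if and only if $\sum_l\Theta_l\le m\Pi$. In that case, the least supply to one of the interfaces $\langle\Pi,\Theta,m'\rangle$ in an interval of length $q\Pi+y$, with $q\ge0$ an integer and $0\le y<\Pi$, is*

$$q\Theta+m'y-\min\{y,\;m'\Pi-\Theta\}. \tag{2}$$

*Proof* All the resulting tasks have period $\Pi$, so VC-IDT applied to them is McNaughton's rule. Their total utilization is $\sum_l\Theta_l/\Pi$. The first claim follows from Theorem 1, whose necessity argument uses only periodic releases starting at time $0$.

By (1), the first $m'-1$ tasks of the interface always hold a processor. The last holds one except during a single gap of length $g=m'\Pi-\Theta$ that recurs with period $\Pi$. An interval of length $q\Pi+y$ contains at most $qg+\min\{y,g\}$ units of gap, with equality if it starts where a gap starts. Subtracting this from $m'(q\Pi+y)$ gives (2). ∎

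## 6 Conclusions

We have shown that the VC-IDT table is one sequential pass through the tasks, restarted every $\Pi$ time units. The condition $U\le m$ keeps the passes within $m$ processors. The condition $u_i\le1$ keeps two passes from serving the same task at once. Because $\Pi$ divides $T_i$, every job window contains exactly $C_i$ reserved units. Together with a count of demand, these three facts prove that VC-IDT is optimal in the model of Section 2.

## References

B. Andersson and K. Bletsas. Sporadic multiprocessor scheduling with few preemptions. In *Euromicro Conference on Real-Time Systems*, 2008.

S. Baruah, N. Cohen, C. G. Plaxton, and D. Varvel. Proportionate progress: a notion of fairness in resource allocation. *Algorithmica*, 15(6):600–625, 1996.

S. Collette, L. Cucu, and J. Goossens. Integrating job parallelism in real-time scheduling theory. *Information Processing Letters*, 106(5):180–187, 2008. Numbering follows the extended version, arXiv:0805.3237.

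M. L. Dertouzos and A. K. Mok. Multiprocessor on-line scheduling of hard-real-time tasks. *IEEE Transactions on Software Engineering*, 15(12):1497–1506, 1989.

A. Easwaran, I. Shin, and I. Lee. Optimal virtual cluster-based multiprocessor scheduling. *Real-Time Systems*, 43(1):25–59, 2009. Numbering follows arXiv:2004.02439.

G. Levin, S. Funk, C. Sadowski, I. Pye, and S. Brandt. DP-FAIR: a simple model for understanding optimal multiprocessor scheduling. In *Euromicro Conference on Real-Time Systems*, 2010.

W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3):333–354, 1949.

R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1):1–12, 1959.

B. R. Rau and C. D. Glaeser. Some scheduling techniques and an easily schedulable horizontal architecture for high performance scientific computing. In *14th Annual Workshop on Microprogramming*, 1981.

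P. B. Sousa, P. Souto, E. Tovar, and K. Bletsas. The Carousel-EDF scheduling algorithm for multiprocessor systems. In *IEEE International Conference on Embedded and Real-Time Computing Systems and Applications*, 2013.

A. Srinivasan and J. H. Anderson. Optimal rate-based scheduling on multiprocessors. In *ACM Symposium on Theory of Computing*, 2002.
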